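\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\sect}[1]{\stepcounter{section}\bigskip
  \begin{center}{\bf \thesection. #1}\end{center}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}
\newcommand{\QED}{\hfill Q.E.D.\par\medskip}
\newcommand{\ep}{\varepsilon}
\newcommand{\uN}{\underline{N}}
\begin{document}

\begin{center}
{\bf On the Cure Threshold in a Reaction-Diffusion Model of Chemotherapy\\
with a Safety Level for Normal Cells}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{1cm}
{\bf Abstract}

We consider a reaction-diffusion system with constant coefficients for normal,
tumor and immune cells and a drug in a bounded domain. We ask when the tumor can
be eliminated while the normal cells stay above a level $\theta$ everywhere. We
first find an explicit number $R_*(\theta)$ such that no injection rate $v(x,t)$
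can achieve this if the net growth rate $R$ of the tumor exceeds $R_*(\theta)$.
Then we show that this number is sharp when the dimension is at least two and the
tumor cells diffuse at least as fast as the normal cells. If $R<R_*(\theta)$, a
stationary injection safely eliminates small tumors, provided the drug is
sufficiently potent, is cleared quickly and spares the immune cells. In an
explicit range of parameters, injection into many small depots succeeds while
every spatially uniform treatment fails. Finally, for potent and quickly cleared
drugs, we show that the bound is sharp in the limit $\theta\to0$ in every
dimension and for all diffusion rates.

\newpage
\sect{Introduction}

A chemotherapeutic drug kills normal cells as well as tumor cells. What limits a
treatment is therefore the damage that the patient can tolerate. A basic question
for a model of chemotherapy is which tumors can be eliminated within this limit,
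and whether a good choice of the place of injection makes more of them curable.

De Pillis and Radunskaya (\cite{DR}) studied an ODE model for the concentrations
$N,T,I,U$ of normal cells, tumor cells, immune cells and a drug. We consider the
version with diffusion proposed by Yin (\cite{Yin}), with constant coefficients:
\begin{align}
N_t&=d_1\Delta N+N\big[r_1(1-b_1N)-c_4T-a_3\phi(U)\big],\label{N}\\
T_t&=d_2\Delta T+T\big[r_2(1-b_2T)-c_2I-c_3N-a_2\phi(U)\big],\label{T}\\
I_t&=d_3\Delta I+s+\frac{\rho IT}{\alpha+T}-c_1IT-k_1I-a_1\phi(U)I,\label{I}\\
U_t&=d_4\Delta U+v(x,t)H(N-a_0)-k_2U,\label{U}
\end{align}
in $Q=\Omega\times(0,\infty)$. Here $\Omega\subset\mathbb R^n$ is a smooth bounded
domain, $\phi(U)=1-e^{-U}$, and $v\ge0$ is the injection rate. The initial and
boundary conditions are
\begin{equation}\label{BC}
(N,T,I,U)|_{t=0}=(N_0,T_0,I_0,U_0),\qquad
\nabla_\nu(N,T,I,U)=0\ \text{ on }\partial\Omega .
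\end{equation}
The switch $H$ stops the injection wherever $N$ falls below $a_0$. It expresses a
pointwise requirement, which we take as the definition of safety. Given
$0<\theta<K:=1/b_1$, a treatment is called {\em safe} if
\begin{equation}\label{safe}
N(x,t)\ge\theta,\qquad (x,t)\in Q .
\end{equation}

Ansarizadeh-Singh-Richards (\cite{ASR}) found numerically, in one space dimension,
that the location of the injection affects the growth of the tumor. Yin
(\cite{Yin}) studied well-posedness, elimination of the tumor for small $r_2$, and
the existence of an optimal dosage under integral constraints. Morgan-Tang-Yin
(\cite{MTY}) treated injection through the surface. They derived optimality
conditions, and proved elimination when the tumor growth rate is small in a part of
each cycle. Liu-Yin (\cite{LY}) added Allee effects, and
Lassounon-Belmiloudi-Haddou (\cite{LBH}) obtained optimality conditions for a
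related problem with state constraints. For competition systems, Braverman-Ilmer
(\cite{BI}) studied harvesting proportional to the growth rate, and
Barreira-Sonego-Zuazua (\cite{BSZ}) removed one species by boundary controls
together with an interior control which acts on that species alone. To our
knowledge, no earlier work determines which tumors can be safely eliminated when
one drug acts on both populations and may vary freely in space and time.

The purpose of this paper is to find this threshold. Put
\begin{equation}\label{kappa}
R=r_2-\frac{c_2s}{k_1},\qquad \sigma=\frac{a_2}{a_3},\qquad
\kappa=\max\Big\{\sigma,\ \frac{d_2}{d_1},\ \frac{d_1}{d_2}\Big\}.
\end{equation}
Thus $R$ is the growth rate of a small tumor net of the immune response, and
$\sigma$ is the selectivity of the drug. Let $h(y)=r_1y(1-b_1y)$,
$m=\theta(\kappa/\sigma-1)$, and
\begin{equation}\label{Rstar}
g(y)=c_3y+\frac{\kappa h(y)}{y+m},\qquad
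R_*(\theta)=\max_{\theta\le y\le K}g(y).
\end{equation}
We obtain three results.

(a) If $R>R_*(\theta)$, no safe treatment eliminates a nonzero tumor, however small
it is (Theorem 2.3). This holds in every dimension, for every injection rate and
for every drug of selectivity $\sigma$.

(b) If $R<R_*(\theta)$, $n\ge2$ and $d_1\le\max\{1,\sigma\}d_2$, a safe stationary
treatment eliminates all small tumors in otherwise healthy tissue (Theorem 3.1).
Here $a_3$ and $k_2$ must be large, $a_1/a_3$ must be small, and the switch must be
set below $\theta$.

(c) As $\theta\to0$, $R_*(\theta)$ tends to $\max\{\kappa r_1,c_3K\}$, and this
limit is sharp for all $n,d_1,d_2$. If $R<\kappa r_1$, a periodic treatment
eliminates tumors of any size up to the carrying capacity, while $N$ stays above a
small positive level (Theorem 4.1). Here $a_3$ and $k_2$ must be large and the
switch must be set below that level, but $a_1/a_3$ need only be bounded.

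For spatially uniform treatments the threshold is instead
\begin{equation}\label{Ru}
R_u(\theta)=\max\{g(\theta),g(K)\}
=\max\{c_3\theta+\sigma r_1(1-b_1\theta),\ c_3K\},
\end{equation}
which does not involve $d_1$ or $d_2$. So a difference in motility can take the
place of chemical selectivity, and (\ref{Rstar}) measures the extent to which it
can. The three numbers in the definition of $\kappa$ correspond to a uniform
infusion, stationary depots, and a moving drug-free region.

Several of our tools have a history. Integrals of the form $\int u^pw^{-q}dx$ are
used to prove global existence for the Gierer-Meinhardt system (\cite{MT,Jiang}).
We use one with particular exponents and a shift determined by $\theta$. That small
absorbing holes act like a uniform death rate is the phenomenon described by
Cioranescu-Murat (\cite{CM}). It is known that a stationary heterogeneous
environment favors the slower diffuser (\cite{DHMP}), while a time-periodic one may
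favor the faster (\cite{HMP}). The cost of following a moving habitat appears in
\cite{BDNZ}.

The paper has the following plan. Section 2 proves the necessary condition.
Section 3 constructs the stationary treatment and compares it with uniform ones.
Section 4 deals with low safety levels. Section 5 contains concluding remarks.

\sect{A Necessary Condition for a Safe Cure}

We assume the following conditions throughout the paper.

\medskip\noindent
H(2.1): All of $d_i,r_i,b_i,c_i,a_i,k_i,s,\rho,\alpha$ are positive constants.

\medskip\noindent
H(2.2): $H\in C^1(\mathbb R)$, $0\le H\le1$, $H=0$ on $(-\infty,0]$ and $H=1$ on
$[\delta,\infty)$, where $\delta>0$. The function $v$ is nonnegative, measurable
and bounded on bounded time intervals.

\medskip\noindent
H(2.3): The initial values are continuous and nonnegative on $\bar\Omega$, with
$N_0\le K$ and $T_0\le1/b_2$.

\medskip
By the comparison principle, a solution is nonnegative and satisfies $N\le K$ and
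$T\le1/b_2$. The equations for $I$ and $U$ have at most linear growth. Hence the
problem (\ref{N})--(\ref{BC}) has a unique global solution, and $N,T,I$ are
classical for $t>0$ (see \cite{LSU,Yin}). We write $\|\cdot\|$ for the maximum
norm. We shall use the fact that the Neumann heat kernel of $d_i\Delta$ in $\Omega$
lies between two positive constants for $1\le t\le2$.

In this section $c$ and $C$ denote positive constants which may depend on the
coefficients, $\Omega$, $\theta$ and $\|I_0\|$, but not on $v$. Set
\[
X(t)=\int_\Omega T(x,t)\,dx,\qquad J=I-s/k_1 .
\]

\head{Lemma 2.1.} We have $X(1)\ge cX(0)$ and
\begin{equation}\label{harnack}
cX(t)\le T(x,t)\le CX(t),\qquad x\in\bar\Omega,\ t\ge1 .
\end{equation}
Moreover, for $1\le t_1\le t_2$,
\begin{equation}\label{err}
\int_{t_1}^{t_2}\big(\|T(t)\|+\|J^+(t)\|\big)\,dt\le C+C\int_{t_1}^{t_2}X\,dt .
\end{equation}

\head{Proof.} Let $\mu=\rho/(\alpha c_2)$. Since
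$\rho IT/(\alpha+T)\le\mu c_2IT$ and $T\le1/b_2$,
\[
\frac{d}{dt}\int_\Omega(I+\mu T)\,dx\le C-k_1\int_\Omega(I+\mu T)\,dx .
\]
So $\int_\Omega I\,dx\le C$. From $I_t-d_3\Delta I\le s+\rho I$ and the upper bound
for the heat kernel we get $I\le C$ in $Q$. The bracket in (\ref{T}) is therefore
bounded independently of $v$. The heat kernel bounds now show that $T(x,t)$ and
$X(t)$ both lie between $cX(t-1)$ and $CX(t-1)$. This proves the first two
assertions.

For $t\ge1$ it follows that $J_t-d_3\Delta J+k_1J\le(\rho/\alpha)IT\le CX(t)$. Hence
\[
\|J^+(t)\|\le Ce^{-k_1(t-t_1)}+C\int_{t_1}^te^{-k_1(t-\tau)}X(\tau)\,d\tau ,
\]
and integration gives (\ref{err}). \QED

The next lemma compares two functions which diffuse at different rates. For
$k=d_2/d_1$ it is a finite-time counterpart of the monotonicity of a
periodic-parabolic principal eigenvalue with respect to the frequency, proved by
Liu-Lou-Peng-Zhou (\cite{LLPZ}).

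\head{Lemma 2.2.} Let $k>1$, $k\ge\max\{d_1/d_2,d_2/d_1\}$ and $q=2/(k-1)$. Let
$u,w\in C^{2,1}$ be positive, with $\nabla_\nu u=\nabla_\nu w=0$ on
$\partial\Omega$. Then $F=u^{q+2}w^{-q}$ satisfies
\[
\frac{d}{dt}\int_\Omega F\,dx\le q\int_\Omega F\Big[k\,\frac{u_t-d_1\Delta u}{u}
-\frac{w_t-d_2\Delta w}{w}\Big]dx .
\]

\head{Proof.} Put $p=q+2=kq$, $\xi=\nabla u/u$ and $\zeta=\nabla w/w$. After an
integration by parts, the right side minus the left side equals
\[
\int_\Omega F\big[p(p-1)d_1|\xi|^2-pq(d_1+d_2)\,\xi\cdot\zeta
+q(q+1)d_2|\zeta|^2\big]dx .
\]
Since $p-1=q+1$, the quadratic form is nonnegative if
\[
\frac{(d_1+d_2)^2}{4d_1d_2}\le\frac{(q+1)^2}{pq}=\frac{(k+1)^2}{4k}.
\]
This holds because $(z+1)^2/z$ is increasing for $z\ge1$. \QED

\head{Theorem 2.3.} Let $R>R_*(\theta)$. There exist $c,\lambda>0$, independent of
$v$, such that if $N\ge\theta$ in $\Omega\times[0,t_0]$, then
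\begin{equation}\label{floor}
T(x,t)\ge c\,\min\Big\{1,\ e^{\lambda t}\int_\Omega T_0\,dx\Big\},
\qquad x\in\bar\Omega,\ 1\le t\le t_0 .
\end{equation}
In particular, no safe treatment eliminates a nonzero tumor.

\head{Proof.} We may assume $T_0\not\equiv0$, so that $T>0$ for $t>0$. For
$k\ge\kappa$, let $m_k$ and $g_k$ be defined like $m$ and $g$, with $k$ in place of
$\kappa$. Put $3\lambda=R-R_*(\theta)$. By continuity we can fix $k>\kappa\ge1$
such that $g_k\le R-2\lambda$ on $[\theta,K]$.

We apply Lemma 2.2 with $u=N+m_k$ and $w=T$, and write $\Phi=\int_\Omega F\,dx$.
The shift $m_k$ is chosen so that
\[
kN-\sigma(N+m_k)=(k-\sigma)(N-\theta).
\]
We insert (\ref{N})--(\ref{T}) and drop the nonpositive term containing $c_4$.
This gives
\begin{equation}\label{key}
\Phi'\le q\int_\Omega F\Big[g_k(N)-R
-a_3\phi(U)\frac{(k-\sigma)(N-\theta)}{N+m_k}+r_2b_2T+c_2J\Big]dx .
\end{equation}
As $N\ge\theta$, the term containing the drug is nonpositive. Therefore
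\[
(\log\Phi)'\le q\big[-2\lambda+r_2b_2\|T\|+c_2\|J^+\|\big].
\]
By (\ref{harnack}), $cX^{-q}\le\Phi\le CX^{-q}$ for $1\le t\le t_0$. With
(\ref{err}) we obtain, for $1\le t_1\le t_2\le t_0$,
\begin{equation}\label{growth}
\log X(t_2)\ge\log X(t_1)+2\lambda(t_2-t_1)-C_1\int_{t_1}^{t_2}X\,dt-C_1 .
\end{equation}

Let $\ep=\lambda/C_1$, and consider a time $t$ with $X(t)<\ep$. If $X<\ep$ on
$[1,t]$, then (\ref{growth}) gives $X(t)\ge e^{-C_1+\lambda(t-1)}X(1)$. Otherwise
we take for $t_1$ the last time before $t$ at which $X=\ep$, and find
$X(t)\ge e^{-C_1}\ep$. In every case Lemma 2.1 yields (\ref{floor}). \QED

\head{Remark 2.1.} The proof does not use (\ref{U}), so the way in which the drug
is delivered plays no role. The theorem also shows that, under the constraint
$N\ge\theta$, the terminal cost $\int_\Omega T(x,t_0)^2dx$ of \cite{Yin} stays
above a positive constant for all large $t_0$, uniformly in $v$, whenever
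$R>R_*(\theta)$ and $T_0\not\equiv0$.

\head{Proposition 2.4.} For solutions in which $U$ does not depend on $x$,
Theorem 2.3 holds with $R_u(\theta)$ in place of $R_*(\theta)$.

\head{Proof.} Let $y'=h(y)-a_3\phi(U)y$ and $y(0)=K$. By comparison,
$\theta\le N\le y\le K$. Integration of (\ref{T}) over $\Omega$ gives
\[
\Big(\log\frac{X}{y^\sigma}\Big)'\ge R-\big[c_3y+\sigma r_1(1-b_1y)\big]
-r_2b_2\|T\|-c_2\|J^+\| .
\]
The bracket is affine in $y$, so it is at most $R_u(\theta)$. Thus (\ref{growth})
holds with $2\lambda=R-R_u(\theta)$, and we conclude as before. \QED

To compare $R_*$ with $R_u$, note that
\begin{equation}\label{concave}
g(y)=c_3y+\kappa r_1\Big[1+2b_1m-b_1(y+m)-\frac{m(1+b_1m)}{y+m}\Big].
\end{equation}
So $g$ is affine if $\kappa=\sigma$, and strictly concave if $\kappa>\sigma$. In
particular, if $R_*>R_u$, then $\kappa>\sigma$ and $g$ has a unique maximum point
$y_*\in(\theta,K)$. In this case, if $d_1\neq d_2$, no single drug reaches the
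bound. This explains why the next section requires a large potency $a_3$.

\head{Proposition 2.5.} Suppose $d_1\ne d_2$ and $R_*(\theta)>R_u(\theta)$. Fix
$I_0$ and all coefficients except $r_2$. Then there exists $\eta>0$ such that the
conclusion of Theorem 2.3 holds for all $R>R_*(\theta)-\eta$.

\head{Proof.} We may assume $R\le R_*(\theta)$. Then $r_2$ is bounded, and the
constants in Lemma 2.1 can be taken independent of it. Since $\kappa>1$, we may use
$k=\kappa$ in (\ref{key}). Let
\[
D=R_*(\theta)-g(N)+a_3\phi(U)\frac{(\kappa-\sigma)(N-\theta)}{N+m}\ge0 .
\]
Where $N$ is close to $y_*$, we have $r_1(1-b_1N)\ge c$ and $a_3\phi(U)\le CD$.
Elsewhere $D\ge c$. Hence $r_1(1-b_1N)-a_3\phi(U)\ge c-CD$ everywhere, and
\[
\frac{d}{dt}\int_\Omega\log N\,dx\ge c|\Omega|-C\int_\Omega D\,dx-c_4X .
\]
Since $\log N$ is bounded, it follows that
\[
\int_{t_1}^{t_2}\!\!\int_\Omega D\,dx\,dt\ge c'(t_2-t_1)-C\int_{t_1}^{t_2}X\,dt-C,
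\qquad c'>0 .
\]
By (\ref{harnack}), $F\ge c''\Phi$ for $t\ge1$, with $c''>0$. Keeping the term $-D$
in (\ref{key}), we obtain (\ref{growth}) with $2\lambda=c'c''-(R_*(\theta)-R)$. We
take $\eta=c'c''$. \QED

\sect{Safe Cure by a Stationary Injection}

We now show that the bound of Theorem 2.3 is sharp under the following condition.

\medskip\noindent
H(3.1): $n\ge2$ and $d_1\le\max\{1,\sigma\}\,d_2$.

\medskip
This condition implies $\kappa=\max\{\sigma,d_2/d_1\}$. In dimensions $n\ge2$ it
holds whenever the tumor cells are at least as motile as the normal cells. Given a
bounded function $W\ge0$ and $a_3>\|W\|$, we shall use the injection rate
\begin{equation}\label{dose}
v=-k_2\log(1-W/a_3).
\end{equation}

\head{Theorem 3.1.} Let $a_0+\delta\le\theta$. Suppose that either
$R<R_u(\theta)$, or $R<R_*(\theta)$ and H(3.1) holds. Fix $\sigma$ and all
coefficients except $a_1,a_2,a_3,k_2,c_1,c_4$. Then there exist a smooth function
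$W(x)\ge0$ and constants $A,\ep_0,\lambda>0$ with the following property. If
\[
a_2=\sigma a_3,\qquad a_3\ge A(1+a_1),\qquad k_2\ge A,
\]
if $v$ is given by (\ref{dose}), and if
\[
N_0\ge K-\ep_0,\quad I_0\ge s/k_1-\ep_0,\quad U_0=0,\quad
(c_1+c_4)\|T_0\|\le\ep_0,
\]
then
\[
N(x,t)\ge\theta,\qquad T(x,t)\le A\|T_0\|e^{-\lambda t/2},\qquad(x,t)\in Q .
\]
If $R<R_u(\theta)$, then $W$ can be taken constant. Otherwise $W$ can be taken with
support in finitely many disjoint spherical shells of arbitrarily small total
volume.

\medskip
The shells are the depots. They hold the normal cells near the level $\theta$
locally, while most of the tissue stays near a higher level $y$. Faster cells reach
the depots more often and are killed at a higher rate. We need three lemmas.

\head{Lemma 3.2.} Let $n\ge2$ and $0<\theta_1<y<K$. For small $\ep>0$ there exist
$P_\ep\in C^\infty(\bar\Omega)$ with $\nabla_\nu P_\ep=0$, and
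$0\le G_\ep\in C_0^\infty(\Omega)$, such that as $\ep\to0$:

(i) $\theta_1-o(1)\le P_\ep\le y+o(1)$, and $P_\ep\to y$ in measure;

(ii) $G_\ep$ is supported in finitely many disjoint spherical shells of total
volume $o(1)$, on which $P_\ep=\theta_1+o(1)$;

(iii) $d_1\Delta P_\ep+h(P_\ep)-G_\ep=o(1)$.

\noindent All terms $o(1)$ are uniform in $x$.

\head{Proof.} Let $\omega$ be the area of the unit sphere, and
$\mu=h(y)\ep^n/(d_1\omega)$. Choose a smooth nondecreasing function $\chi_\ep$,
equal to $0$ on $[0,1]$ and to $1$ on $[1+\ep,\infty)$. Fix a smooth nonincreasing
function $\xi$, equal to $1$ on $[0,1/4]$ and to $0$ on $[1/2,\infty)$. For
$0<\ell\le\ep/8$ define
\[
\psi(r)=\mu\int_r^\infty\chi_\ep(z/\ell)\,\xi(z/\ep)\,z^{1-n}\,dz .
\]
This function is nonincreasing, is constant on $[0,\ell]$ and vanishes for
$r\ge\ep/2$. It satisfies
\begin{equation}\label{psi}
0\le\psi(r)\le C\ep^2(\ep/r)^{n-1}.
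\end{equation}
As a function of $r=|x|$ it solves $-d_1\Delta\psi=G-B$, where
\[
G=d_1\mu\,r^{1-n}\ell^{-1}\chi_\ep'(r/\ell)\ge0,\qquad
B=-d_1\mu\,r^{1-n}\ep^{-1}\xi'(r/\ep).
\]
The function $G$ is supported in the shell $\ell\le r\le(1+\ep)\ell$. Also
$0\le B\le C$ and $\int B\,dx=h(y)\ep^n$.

The value $\psi(0)$ depends continuously on $\ell$. It is $O(\ep^2)$ for
$\ell=\ep/8$, and it tends to infinity as $\ell\to0$ because $n\ge2$. We choose
$\ell$ so that $\psi(0)=y-\theta_1$. Then (\ref{psi}) at $r=\ell$ shows that
$\ell/\ep\to0$. For small $\ep$ we thus have
$y-\theta_1\ge\mu\int_{2\ell}^{4\ell}z^{1-n}dz\ge c\mu\ell^{2-n}$. Consequently
\begin{equation}\label{shell}
0\le\psi(0)-\psi((1+\ep)\ell)\le\ep\mu\ell^{2-n}\le C\ep .
\end{equation}

Consider the closed cubes of side $\ep$ which are centered at points of
$\ep\mathbb Z^n$ and contained in $\Omega$. Let $\Psi_\ep,G_\ep,B_\ep$ be the sums
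of the translates of $\psi,G,B$ to their centers. Then
$0\le\Psi_\ep\le y-\theta_1$, and $\Psi_\ep\to0$ in measure by (\ref{psi}). The
total volume of the shells is $O((\ell/\ep)^n)$. The functions $B_\ep$ are bounded
and have mean $h(y)$ on each cube, so they converge weakly to $h(y)$ in
$L^p(\Omega)$ for $1<p<\infty$. Let $\zeta_\ep$ solve
\[
-d_1\Delta\zeta_\ep+\zeta_\ep=h(y-\Psi_\ep)-B_\ep,\qquad\nabla_\nu\zeta_\ep=0 .
\]
The right side tends weakly to zero in $L^p$. For $p>n$ the solution operator is
compact from $L^p$ to $C(\bar\Omega)$, so $\|\zeta_\ep\|\to0$.

Set $P_\ep=y-\Psi_\ep+\zeta_\ep$. Then (i) holds, and (ii) follows from
(\ref{shell}). Finally,
\[
d_1\Delta P_\ep+h(P_\ep)-G_\ep=\zeta_\ep+h(P_\ep)-h(P_\ep-\zeta_\ep)=o(1).
\]
\QED

\head{Lemma 3.3.} Under the assumptions of Theorem 3.1 there exist $\lambda>0$, a
smooth function $W\ge0$ of the form stated there, and positive functions
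$\uN,w\in C^2(\bar\Omega)$ with zero normal derivatives, such that
$\theta<\uN<K$ on $\bar\Omega$ and
\begin{align}
d_1\Delta\uN+\uN\big[r_1(1-b_1\uN)-W\big]&\ge\lambda\uN,\label{sub}\\
d_2\Delta w+w\big[R-c_3\uN-\sigma W\big]&\le-\lambda w.\label{super}
\end{align}

\head{Proof.} If $R<R_u(\theta)$, choose $y\in(\theta,K)$ with
$c_3y+\sigma r_1(1-b_1y)>R$. We take $\uN=y$, $w=1$ and $W=r_1(1-b_1y)-\lambda$,
with $\lambda$ small.

Now let $R_u(\theta)\le R<R_*(\theta)$. Then $\kappa>\sigma$, and H(3.1) gives
$d_2=\kappa d_1$. Choose $y\in(\theta,K)$ with $g(y)>R$. Next choose
$\theta<\theta_1<\theta_2<y$, with $\theta_2$ so close to $\theta$ that
\[
4\gamma:=\hat g(y)-R>0,\quad\text{where}\quad
\hat g(z)=c_3z+\frac{\kappa h(z)}{z+\hat m},\quad
\hat m=\theta_2(\kappa/\sigma-1).
\]
Fix $\eta>0$ with $(1-\eta)\theta_1>\theta$ and $c_3\eta K\le\gamma$. Let $P=P_\ep$
be given by Lemma 3.2, and set
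\[
W=G_\ep/P,\qquad\uN=(1-\eta)P .
\]
For small $\ep$ we have $\theta<\uN<P<K$. By (iii),
\[
\frac{d_1\Delta\uN}{\uN}+r_1(1-b_1\uN)-W=r_1b_1\eta P+o(1)\ge r_1b_1\eta\theta
\]
for small $\ep$. This is (\ref{sub}).

Let $L=d_2\Delta+R-c_3P-\sigma W$ and $w_0=P+\hat m$. Using (iii) and
$d_2=\kappa d_1$, we find
\[
Lw_0=(R-\hat g(P))w_0+(\kappa-\sigma)W(P-\theta_2)+o(1).
\]
By (ii), $W(P-\theta_2)\le0$ for small $\ep$. Hence
\[
Lw_0\le-4\gamma w_0+f+o(1),\qquad f=|\hat g(y)-\hat g(P)|\,w_0 .
\]
The function $f$ is Lipschitz, and by (i) it tends to zero in every $L^p$ with
$p<\infty$. Let $-d_2\Delta z+z=f$ and $\nabla_\nu z=0$. Then
$z\in C^2(\bar\Omega)$, $z\ge0$ and $\|z\|\to0$. Since $Wz\ge0$,
\[
Lz\le-f+(1+|R|)z=-f+o(1).
\]
So $w=w_0+z$ satisfies $Lw\le-3\gamma w$ for small $\ep$. Replacing $c_3P$ by
$c_3\uN$ adds at most $\gamma w$. We fix a small $\ep$ and obtain
(\ref{sub})--(\ref{super}) with $\lambda=\min\{2\gamma,r_1b_1\eta\theta\}$. \QED

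The last lemma shows that the injection (\ref{dose}) produces nearly the killing
rate $W$. We allow $W$ to depend on time, for use in Section 4.

\head{Lemma 3.4.} Let $W(x,t)\ge0$ be smooth on $\bar Q$, with $\nabla_\nu W=0$ and
with $W,W_t,\nabla W,\Delta W$ bounded. Let $a_3\ge\max\{1,2\|W\|\}$, and let $v$
be given by (\ref{dose}). If
\[
U_t-d_4\Delta U+k_2U=v,\qquad\nabla_\nu U=0,\qquad U(\cdot,0)=0,
\]
then
\[
-\frac{C_W}{k_2}-2\|W(\cdot,0)\|e^{-k_2t}\le a_3\phi(U)-W\le\frac{C_W}{k_2},
\]
where $C_W$ depends only on $W$ and $d_4$.

\head{Proof.} Let $V=v/k_2$. Then $a_3\phi(V)=W$ and $0\le a_3V\le2W$. Direct
differentiation gives $a_3|V_t-d_4\Delta V|\le C_W$. So $Z=a_3(U-V)$ satisfies
\[
|Z_t-d_4\Delta Z+k_2Z|\le C_W,\qquad-2W(\cdot,0)\le Z(\cdot,0)\le0 .
\]
The maximum principle gives the stated bounds for $Z$. They pass to
$a_3(\phi(U)-\phi(V))$, because $0\le\phi'\le1$ on $[0,\infty)$. \QED

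\head{Proof of Theorem 3.1.} We take $W,\uN,w,\lambda$ from Lemma 3.3. We first
consider the system with $H$ replaced by $1$, so that Lemma 3.4 applies. Let
$\Lambda=e\max w/\min w$. Below, $A$ is taken large and $\ep_0$ small, depending
only on the fixed quantities.

Let $[0,t_1]$ be an interval on which $T\le2\Lambda\|T_0\|$. There we have
\[
c_4T+a_3\phi(U)\le W+2\Lambda\ep_0+C_W/A\le W+\lambda .
\]
Since $N_0\ge K-\ep_0\ge\uN$, (\ref{sub}) and the comparison principle give
$N\ge\uN$. Similarly,
\[
c_1T+a_1\phi(U)\le\ep_1:=2\Lambda\ep_0+(\|W\|+C_W/A)/A .
\]
Hence $I\ge\min\{s/k_1-\ep_0,\ s/(k_1+\ep_1)\}$, and so
$c_2I\ge c_2s/k_1-\lambda/4$. With $\sigma C_W/A\le\lambda/4$, we obtain
\[
T_t-d_2\Delta T\le T\big[R-c_3\uN-\sigma W+\lambda/2+2\sigma\|W\|e^{-k_2t}\big].
\]
For $A\ge2\sigma\|W\|$ the time integral of the last term is at most $1$. By
(\ref{super}) and the comparison principle,
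\[
T\le\Lambda\|T_0\|e^{-\lambda t/2},\qquad0\le t\le t_1 .
\]
By continuity these estimates hold for all $t>0$. In particular
$N\ge\theta\ge a_0+\delta$, so that $H(N-a_0)=1$. By uniqueness, this solution is
the solution of (\ref{N})--(\ref{BC}). \QED

We can now say exactly when the place of injection matters.

\head{Corollary 3.5.} Assume H(3.1) and $a_0+\delta\le\theta$. Among drugs of
selectivity $\sigma$, the supremum of the rates $R$ for which small tumors can be
safely eliminated, in the sense of Theorem 3.1, is $R_*(\theta)$. For spatially
uniform treatments it is $R_u(\theta)$. We have $R_*(\theta)>R_u(\theta)$ if and
only if
\begin{equation}\label{gain}
c_3\theta+\sigma\Big(1-\frac\sigma\kappa\Big)r_1(1-b_1\theta)>\sigma r_1b_1\theta
\quad\text{and}\quad c_3(K+m)<\kappa r_1 .
\end{equation}
In this case
\[
R_*(\theta)=\kappa r_1(1+2b_1m)-c_3m
-2\sqrt{\kappa r_1m(1+b_1m)(\kappa r_1b_1-c_3)} .
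\]

\head{Proof.} The first two assertions follow from Theorem 2.3, Proposition 2.4
and Theorem 3.1. Since $g$ is concave, $R_*>R_u$ is equivalent to
$g'(\theta)>0>g'(K)$, which is (\ref{gain}). The formula follows by maximizing
(\ref{concave}). \QED

\head{Remark 3.1.} Take $r_1=b_1=1$, $c_3=1/2$, $d_2=10d_1$, $\theta=1/10$, and a
drug with no selectivity, $\sigma=1$. Then $R_u=0.95$, while $R_*\approx2.06$. With
depots the normal cells stay near $y_*\approx0.44$ in most of the tissue, whereas
the best uniform infusion lowers them to $0.1$ everywhere.

\sect{Low Safety Levels and Moving Refuges}

In this section we drop H(3.1), and we allow the drug to harm the immune cells in
any fixed proportion. For $\theta\le y\le K$ we have
$g(y)\le c_3y+\kappa r_1(1-b_1y)$. For fixed $y$, the two sides agree in the limit
$\theta\to0$. Hence
\begin{equation}\label{limit}
R_*(\theta)\le\max\{\kappa r_1,c_3K\}=\lim_{\theta\to0}R_*(\theta).
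\end{equation}
If $R<c_3K$, small tumors in healthy tissue disappear without treatment. Indeed,
the proof of Theorem 3.1 applies with $W=0$, $w=1$ and $\uN$ a constant close to
$K$. It remains to reach the value $\kappa r_1$.

\head{Theorem 4.1.} Let $R<\kappa r_1$, $0<N_*\le K$ and $\gamma>0$. Fix $\sigma$
and all coefficients except $a_0,\delta,a_1,a_2,a_3,k_2$. Then there exist a smooth
function $W(x,t)\ge0$, periodic in $t$, and constants $\theta_0,A,\lambda>0$ with
the following property. If
\[
a_0+\delta\le\theta_0,\quad a_2=\sigma a_3,\quad a_1\le\gamma a_3,\quad
a_3\ge A,\quad k_2\ge A,
\]
and $v$ is given by (\ref{dose}), then every solution with $N_0\ge N_*$ and $U_0=0$
satisfies
\[
N(x,t)\ge\theta_0,\qquad T(x,t)\le Ae^{-\lambda t},\qquad(x,t)\in Q .
\]

The treatment alternates strong pulses with periods of rest. During a pulse the
drug covers everything except, possibly, a small refuge. A refuge at rest favors
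slow cells, and a rapidly moving refuge favors fast cells.

\head{Lemma 4.2.} Let $0<\kappa'<\kappa$. There are arbitrarily large numbers $M$
for which the following holds. There exists a smooth $W(x,t)\ge0$, with
$\nabla_\nu W=0$ and with support in $\bar\Omega\times(0,1)$, such that the
solutions of
\[
u_t=d_1\Delta u-Wu,\qquad w_t=d_2\Delta w-\sigma Ww,
\]
with zero normal derivatives and initial values $1$, satisfy
\[
u(\cdot,2)\ge e^{-M},\qquad w(\cdot,2)\le e^{-\kappa'M}.
\]

\head{Proof.} If $\kappa=\sigma$, take $W=W(t)$ with integral $M$. Otherwise
$\kappa$ is $d_2/d_1$ or $d_1/d_2$. Let $\Gamma_\ell=(-\ell,\ell)^n$, and let $e_1$
be the first coordinate vector. After a translation, $\Omega$ contains a segment
$\{ze_1:0\le z\le l_0\}$. We take $\ell$ so small that the translates of
$\bar\Gamma_{2\ell}$ along this segment lie in $\Omega$.

Let $1<\beta<\sqrt2$, $\mu\ge0$ and $0<\tau\le1$, with $\mu\tau\le l_0$. Choose a
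smooth $Y\ge0$ which is $0$ on $\Gamma_\ell$ and $1$ outside $\Gamma_{\beta\ell}$.
Choose $0\le\chi\in C_0^\infty(0,\tau)$ which is $1$ on an interval of length
$\tau/\beta$. We set
\[
W(x,t)=j\,\chi(t)\,Y(x-\mu te_1),
\]
where $j$ will be large. Define
\[
E_{d,\ell}(z)=e^{-\mu z_1/(2d)}\prod_{i=1}^n\cos\frac{\pi z_i}{2\ell},\qquad
\Lambda(d,\ell)=\frac{\mu^2}{4d}+\frac{dn\pi^2}{4\ell^2}.
\]
Then $e^{-\Lambda(d,\ell)t}E_{d,\ell}(x-\mu te_1)$ solves the heat equation with
diffusion coefficient $d$.

We first estimate $u$. In the moving cube $\mu te_1+\Gamma_\ell$ we have $W=0$. The
maximum principle gives there
\[
u\ge e^{-\mu\ell/(2d_1)-\Lambda(d_1,\ell)t}E_{d_1,\ell}(x-\mu te_1),
\qquad0\le t\le\tau .
\]
Thus $\int_\Omega u(x,\tau)dx\ge\ell^ne^{-\mu\ell/d_1-\Lambda(d_1,\ell)\tau}$. By
the lower bound for the heat kernel, $u(\cdot,2)\ge e^{-M}$ with
\[
M=\Lambda(d_1,\ell)\tau+\mu\ell/d_1-n\log\ell+C,
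\]
where $C$ depends only on $\Omega$ and $d_1$. In particular $M$ does not depend on
$j$.

Next we estimate $w$. Let $E$ be $E_{d_2,\beta^2\ell}$ multiplied by a cut-off
function which is supported in $\Gamma_{\beta^2\ell}$ and equals $1$ near
$\bar\Gamma_{\beta\ell}$. Then $0\le E\le e^{\mu\ell/d_2}$, and
\[
E\ge E_0:=\cos^n\Big(\frac{\pi}{2\beta}\Big)e^{-\mu\ell/d_2}
\quad\text{on }\bar\Gamma_{\beta\ell}.
\]
Put $\Lambda_2=\Lambda(d_2,\beta^2\ell)$ and
\[
\bar w=e^{-\Lambda_2t/\beta}\big[E(x-\mu te_1)+(\beta-1)E_0\big].
\]
In $\mu te_1+\Gamma_{\beta\ell}$ we have
\[
\bar w_t-d_2\Delta\bar w
=e^{-\Lambda_2t/\beta}\,\frac{\Lambda_2(\beta-1)}{\beta}\,(E-E_0)\ge0 .
\]
Outside this cube, $W=j$ while $\chi=1$. Since the bracket in $\bar w$ is at least
$(\beta-1)E_0$, we have $\bar w_t-d_2\Delta\bar w+\sigma W\bar w\ge0$ there for
large $j$. Also $\nabla_\nu\bar w=0$. We compare $w$ with a multiple of $\bar w$ on
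the interval where $\chi=1$, and use that $\|w(t)\|$ is nonincreasing. This gives
$w(\cdot,2)\le e^{-M'}$ with
\[
M'=\Lambda_2\tau/\beta^2-2\mu\ell/d_2-C_\beta,
\]
where $C_\beta$ depends only on $\beta$ and $n$.

If $\kappa=d_2/d_1$, take $\mu=0$ and $\tau=1$, and let $\ell\to0$. Then
$M\to\infty$ and $M'/M\to\kappa/\beta^6$. If $\kappa=d_1/d_2$, take $\tau=l_0/\mu$
and let $\mu\to\infty$ with $\ell$ fixed. Then $M\to\infty$ and
\[
\frac{M'}{M}\to\kappa\,\frac{l_0/\beta^2-8\ell}{l_0+4\ell}.
\]
Both limits exceed $\kappa'$ if $\beta$ is close to $1$ and, in the second case,
$\ell$ is small. \QED

\head{Proof of Theorem 4.1.} Choose $0<\kappa'<\kappa$ and $0<\eta<r_1$ such that
\[
R':=\max\{R,0\}+\eta<\kappa'(r_1-\eta).
\]
Decreasing $N_*$, we may assume $r_1b_1N_*\le\eta/2$. Choose $0<\eta_1\le1$ so
small that
\[
(c_4+1)\eta_1\le\eta/2,\qquad \frac{c_2s}{k'}\ge\frac{c_2s}{k_1}-\eta,
\qquad\text{where }k'=k_1+(c_1+\gamma)\eta_1 .
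\]
Let $M$ and $W$ be given by Lemma 4.2, with $M$ to be fixed below. Set
\[
C_1=2(c_4/b_2+1),\qquad t_M=\frac{M+C_1}{r_1-\eta},
\]
and extend $W$ with period $2+t_M$. As before, we first replace $H$ by $1$. Once
$M$ is fixed, Lemma 3.4 allows us to choose $A$ so that
$|a_3\phi(U)-W|\le\eta_1$ in $Q$.

Consider one period, with time measured from its beginning, and assume
$N(\cdot,0)\ge N_*$. During $[0,2]$ the bracket in (\ref{N}) is at least
$-W-C_1/2$, and the bracket in (\ref{T}) is at most $r_2+\sigma-\sigma W$. Hence
$N\ge N_*e^{-C_1-\|W\|}$ on this interval, and Lemma 4.2 gives
\[
N(\cdot,2)\ge N_*e^{-M-C_1},\qquad
\|T(2)\|\le e^{2r_2+2\sigma-\kappa'M}\|T(0)\| .
\]

In the rest of the period $W=0$, so $a_3\phi(U)\le\eta_1$ and
$a_1\phi(U)\le\gamma\eta_1$. As long as $T\le\eta_1$, comparison in (\ref{I}) gives
$I(\cdot,2+t)\ge s(1-e^{-k't})/k'$. For such $t\le t_M$ it follows that
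\[
\|T(2+t)\|\le e^{R't+c_2s/k_1^2}\|T(2)\|
\le C_2\exp\Big[-\Big(\kappa'-\frac{R'}{r_1-\eta}\Big)M\Big]\|T(0)\|,
\]
where $C_2$ does not depend on $M$. We fix $M$ so large that the factor in front of
$\|T(0)\|$ is at most $\frac12\min\{1,b_2\eta_1\}$. Since $\|T(0)\|\le1/b_2$, we
have $\|T(2)\|\le\eta_1/2$, and by continuity $T\le\eta_1/2$ until the end of the
period.

It follows that $N_*e^{-M-C_1+(r_1-\eta)t}$, which is at most $N_*$ for
$0\le t\le t_M$, is a lower solution for $N(\cdot,2+t)$. At the end of the period
we therefore have
\[
N(\cdot,2+t_M)\ge N_*,\qquad\|T(2+t_M)\|\le\tfrac12\|T(0)\| .
\]
By induction, $T$ decays exponentially and
$N\ge\theta_0:=N_*e^{-C_1-M-\|W\|}$ in $Q$. If $a_0+\delta\le\theta_0$, then
$H(N-a_0)=1$, and uniqueness completes the proof. \QED

Theorem 2.3, (\ref{limit}) and Theorem 4.1 give the following alternative.

\head{Corollary 4.3.} Let $R>c_3K$.

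(i) If $R>\kappa r_1$, then for every drug of selectivity $\sigma$ and every $v$, a
solution with $T_0\not\equiv0$ and $T\to0$ must have $\inf_QN=0$.

(ii) If $R<\kappa r_1$, $\min N_0>0$ and $U_0=0$, then there are a drug of
selectivity $\sigma$, a setting of the switch and a periodic $v$ for which $T\to0$
and $\inf_QN>0$.

\head{Remark 4.1.} The level $\theta_0$ produced by the proof is very small. The
role of Theorem 4.1 is to show that none of the three numbers in the definition of
$\kappa$ can be omitted or reduced.

\sect{Conclusion}

We studied which tumors can be eliminated in the model (\ref{N})--(\ref{BC}) while
the normal cells stay above a level $\theta$ at every point. No treatment can do so
if $R>R_*(\theta)$. Under H(3.1) this bound is the exact threshold for small
tumors, over drugs of a given selectivity. It is approached by potent, quickly
cleared drugs which spare the immune cells. A uniform infusion approaches it unless
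(\ref{gain}) holds, in which case many small depots do strictly better. As
$\theta\to0$ the bound becomes sharp in every dimension, for all diffusion rates
and for any fixed bound on $a_1/a_3$.

We have not treated the borderline case $R=R_*(\theta)$. For a fixed $\theta$, the
exact threshold also remains open when H(3.1) fails and $R_*>R_u$, or when
$a_1/a_3$ is not small. Theorem 2.3 is still an upper bound in these cases. The
depots in our construction are very thin, and we have not estimated how much of the
gain remains for depots of a realistic size.

\end{document}
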